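# The Price of Traps: Tight Query Bounds for Random Variational Quantum Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Random variational quantum models have many poor local minima, and this is often taken to mean that they cannot be trained. A count of local minima, however, does not bound the cost of an optimizer that is free to leave a basin. Here, we ask how many evaluations of the loss an *arbitrary* optimizer needs to reach a given energy in a Wishart hypertoroidal random field, the model of these landscapes used by Anschuetz and Kiani. We prove that with $l$ parameters the answer is $(l/\kappa)^{\Theta(\kappa)}$, for an explicit function $\kappa$ of the target energy and the overparameterization ratio. The lower bound allows adaptive queries, exact derivatives, and unlimited computation. It is matched by an algorithm whose queries are noisy and nonadaptive. At any fixed overparameterization ratio below one, polynomially many queries reach any constant energy despite the traps. Far into the underparameterized regime, obtaining a fraction $f$ of the optimal energy gain takes $\exp(l^{f^2+o(1)})$ queries. We prove related bounds for scrambled circuits, for every constant depth ansatz, and for optimizers that query the loss in superposition.

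## 1 Introduction

Random fields give a tractable picture of what training a large model involves. For classical neural networks they suggest that local minima are nearly as good as global ones [1]. For variational quantum algorithms (VQAs) they suggest the opposite. Anschuetz [2] and Anschuetz and Kiani [3] related random variational loss functions to *Wishart hypertoroidal random fields* (WHRFs), and argued that almost all of their local minima are poor unless the model is overparameterized.

It has remained unclear what these traps cost. Ref. [3] studies trainability in two separate ways: it proves statistical query lower bounds for certain learning tasks under adversarial noise, and it counts the local minima of noiseless landscapes. The first approach constrains every algorithm but says nothing about typical landscapes. The second describes typical landscapes, but its consequences for algorithms are heuristic. Putting the two side by side raises a question that, to our knowledge, has not been asked: *what is the query complexity of the landscape itself?*

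Here, we determine this complexity up to a constant factor in its logarithm, for budgets ranging from polynomial to exponential. The answer differs from what the count of minima suggests. Moderately underparameterized fields can be optimized to any constant energy with polynomially many noisy queries, so any superpolynomial cost of training them lies in the classical computation. Strongly underparameterized fields defeat every optimizer with a polynomial budget, even when there is no noise and no barren plateau. In both cases, adaptivity and exact derivatives save at most a constant factor in the exponent.

## 2 Results

### 2.1 Preliminaries

Let $X$ be a $2^l\times m$ matrix of independent standard complex Gaussians, and let $J=XX^\dagger/m$. The WHRF with $l$ parameters and $m$ degrees of freedom is

$$F(\theta)=\langle w_\theta|J|w_\theta\rangle,\qquad w_\theta=\bigotimes_{i=1}^l\begin{pmatrix}\cos\theta_i\\ \sin\theta_i\end{pmatrix}.$$

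It has mean $1$ and variance $1/m$, and we call $1-F$ the *gain*. The *overparameterization ratio* is $\gamma=l/(2m)$. The traps of [2,3] occur for $\gamma<1$.

We consider two kinds of access to the field.

- A *loss query* of tolerance $\tau$ returns $F(\theta)$ with an adversarial error of at most $\tau$, as in the statistical query model.
- A *linear query* returns $X^\dagger v$ exactly, for any chosen $v\in\mathbb C^{2^l}$.

Linear queries are much stronger. One of them gives an exact loss value, $l+1$ give a gradient, and $O(l^2)$ give a Hessian. The vector $v$ need not belong to the ansatz. Computation between queries is free.

Table 1 summarizes previous work on VQAs. Outside that setting, the closest results we know are the query lower bounds for the continuous random energy model [13] and for principal component analysis [14]. Gaussian tensor fields have also been used as hard instances for sampling [15].

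| Result | Instances | Conclusion | Query cost of a given energy in a typical landscape? |
|---|---|---|---|
| [2–4] | random | distribution of local minima | no |
| [5–7] | constructed | many exact or approximate local minima | no |
| [8] | worst case | NP-hardness | no |
| [9] | barren plateaus | exponential precision is needed | no |
| [3,10,11] | designed families | query lower bounds | no |
| [12] | general | a small patch of the landscape can be learned | no |
| This work | random | matching upper and lower bounds | yes |

*Table 1: Previous results on the cost of training VQAs.*

### 2.2 The Query Complexity of Wishart Hypertoroidal Random Fields

For a target energy $E\le1-\sqrt\gamma$, define

$$I(E)=E-1-\ln E,\qquad \kappa=\frac{\gamma E}{(1-E)^2}\,e^{I(E)/\gamma}.$$

Our main result is that $\kappa$ determines the cost of reaching $E$. Formal statements and proofs of all results are in the Supplemental Information.

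**Theorem 2.1** (Query complexity of WHRFs, informal). *Let $\gamma$ be bounded away from $1$ from below. For $\kappa$ between a large constant and a small multiple of $l$, reaching energy $E$ takes*

$$(l/\kappa)^{\Theta(\kappa)}$$

*queries. The lower bound holds for adaptive linear queries, and the upper bound is achieved with nonadaptive noisy loss queries. Once $\kappa$ exceeds a large multiple of $l$, with high probability no point of energy at most $E$ exists.*

Table 2 evaluates this in three regimes.

| Regime | Target | Number of queries |
|---|---|---|
| $\gamma<1$ fixed | small constant $E$ | $l^{\Theta(E^{-(1-\gamma)/\gamma})}$ |
| $\gamma=a/\ln l$ | constant $E$ with $I(E)<a$ | $\exp(l^{I(E)/a+o(1)})$ |
| $\gamma=o(1/\ln l)$ | fraction $f\in(0,1)$ of the optimal gain | $\exp(l^{f^2+o(1)})$ |

*Table 2: Consequences of Theorem 2.1. Constants in the first row depend on $\gamma$.*

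The first row is the moderately underparameterized regime of [3]. Every constant energy has polynomial query cost there. The transition at $\gamma=1$ appears as the vanishing of the exponent $(1-\gamma)/\gamma$. For a fixed target $E<1$, the cost becomes superpolynomial as soon as $\gamma\to0$.

The last row includes $m=l^2$, where the loss and its gradient have inverse polynomial variance, so the hardness is not caused by a barren plateau. In this regime the theorem also locates the global minimum at $1-(1+o(1))\sqrt{l\ln l/m}$, the scale familiar from injective norms of random tensors [16]. This is close to the mean, which is why we measure performance by the gain. We do not use the formula of [2,3] for the density of local minima.

### 2.3 The Query Complexity of Variational Quantum Algorithms

**Scrambled circuits.** Ref. [3] reduces locally scrambled VQAs with light cones of size $l$ to the canonical form

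$$F_{\rm can}(\theta)=1+\|\alpha\|_1^{-1}\sum_i\alpha_i\langle w_\theta|U_i^\dagger P_iU_i|w_\theta\rangle,\tag{1}$$

where the $P_i$ are nonidentity Pauli operators and the $U_i$ are independent and Haar random. It compares this loss with a WHRF at one point at a time. We show that the comparison survives $2^{l/4}$ adaptive queries, which gives the following.

**Corollary 2.2** (Scrambled circuits, informal). *Let $\sigma=2^{-l/2}\|\alpha\|_2/\|\alpha\|_1$ and fix $f\in(0,1)$. Reaching $F_{\rm can}\le1-f\sigma\sqrt{l\ln l}$ takes $\exp(l^{f^2+o(1)})$ exact evaluations, with or without gradients and Hessians.*

**Checkerboard ansatzes.** Entangling gates do not change the form of the answer.

**Theorem 2.3** (Shallow ansatzes, informal). *Take any constant depth ansatz on $n$ qubits, with any connectivity, and a Wishart Hamiltonian with $m\ge n\ln n$. For $e^{\ln^2n}\le N\le2^n$, the best gain achievable with $N$ queries is*

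$$\Theta\left(\sqrt{n\ln\ln N/m}\right).$$

A polynomial budget therefore obtains only a fraction $O(\sqrt{\ln\ln n/\ln n})$ of the optimal gain.

**Coherent optimizers.** One might hope that Grover search or quantum gradient estimation [17] avoids these bounds. We consider this in the Gaussian limit $m\to\infty$.

**Theorem 2.4** (Coherent queries, informal). *Suppose a quantum algorithm makes $N$ phase queries of strength at most $\Lambda$ to the normalized loss and obtains a fraction $f$ of the optimal gain. Then $N\Lambda\ge\exp(l^{f^2-o(1)})$.*

## 3 Discussion

We have replaced the heuristic link between traps and untrainability with matching bounds. In these models, no strategy for choosing queries does substantially better than learning one small patch of the landscape and searching it offline. The lower bound covers restarts, annealing, second order methods, and Bayesian optimization alike.

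Our results have several limitations. They concern a random Hamiltonian accessed through an oracle. A Hamiltonian in the span of polynomially many known operators has a landscape determined by polynomially many exact evaluations, so any hardness there must be computational. Our algorithm uses exponential classical time. Also, $\|J\|$ is large when $m\ll2^l$, so a tolerance should not be read as a number of shots. Finally, our bound for coherent queries is proved only in the Gaussian limit, and lacks the factor $\ln(l/\kappa)$ in the exponent.

It would be interesting to find the constant in the exponent of Theorem 2.1, and to determine which energies can be reached in polynomial time at fixed $\gamma$.

## 4 Methods

### 4.1 Optimization as Planted Search

The lower bound has three steps.

First, we show that an optimizer for the random field also locates a hidden point at which the field has been artificially lowered. This change of measure is in the spirit of planting for random constraint satisfaction [18].

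Second, we show that a subspace of dimension $(l/k)^k$ has constant overlap with at most a fraction $(Ck/l)^{l/2}$ of the hypertorus. The usual moment method for product states [19] gives this with $k\ln(l/k)$ in place of $k$, which is too weak at polynomial budgets. We remove the logarithm using Schatten norms and King's argument for entanglement breaking maps [20]. Related norms of Husimi functions were studied in [21].

Third, we show that adaptivity changes the success probability by at most $e^{O(l)}$. Following [14], we use that queries nearly orthogonal to the hidden state reveal little about it. We implement this with a family of stopped martingales.

### 4.2 Optimization on a Patch

The algorithm builds a surrogate for the loss on a patch $|\theta_i|\le\sqrt{k/l}$, as in [12], and minimizes it. The main work is to prove that the patch contains a point of energy $E$. For this we combine a second moment bound with concentration, as in [22].

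The following heuristic explains the form of $\kappa$. A well of energy $E$ has radius about $\epsilon=\sqrt{\gamma E}/(1-E)$. The patch holds about $(k/\epsilon^2)^{l/2}$ cells of this radius, and each is that deep with probability about $e^{-mI(E)}$. The product is $(k/\kappa)^{l/2}$.

## References

1. A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, Y. LeCun. The loss surfaces of multilayer networks. AISTATS (2015).
2. E. R. Anschuetz. Critical points in quantum generative models. arXiv:2109.06957.
3. E. R. Anschuetz, B. T. Kiani. Beyond barren plateaus: quantum variational algorithms are swamped with traps. arXiv:2205.05786.
4. E. R. Anschuetz. A unified theory of quantum neural network loss landscapes. arXiv:2408.11901.
5. X. You, X. Wu. Exponentially many local minima in quantum neural networks. arXiv:2110.02479.
6. H.-Y. Huang et al. Learning shallow quantum circuits. arXiv:2401.10095.
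7. N. A. Nemkov, E. O. Kiktenko, A. K. Fedorov. Barren plateaus are swamped with traps. arXiv:2405.05332.
8. L. Bittel, M. Kliesch. Phys. Rev. Lett. 127, 120502 (2021); D. E. Koh, T. Mundo, I. Sakos, A. Varvitsiotis. arXiv:2610.05128.
9. A. Arrasmith et al. Effect of barren plateaus on gradient-free optimization. Quantum 5, 558 (2021).
10. A. W. Harrow, J. C. Napp. Phys. Rev. Lett. 126, 140502 (2021).
11. Speed limits for coherent quantum learning. arXiv:2612.15679.
12. S. Lerch et al. Efficient quantum-enhanced classical simulation for patches of quantum landscapes. arXiv:2411.19896.
13. L. Addario-Berry, P. Maillard. The algorithmic hardness threshold for continuous random energy models. Math. Stat. Learn. 2 (2019).
14. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC (2018).
15. H. Zhou, T. Suzuki. arXiv:2611.05813.
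16. S. Dartois, B. McKenna. Injective norm of real and complex random tensors I. arXiv:2404.03627.
17. A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA (2019).
18. D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS (2008).
19. A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595.
20. C. King. Maximal p-norms of entanglement breaking channels. Quantum Inf. Comput. 3, 186 (2003).
21. G. De Palma. The Wehrl entropy has Gaussian optimizers. Lett. Math. Phys. 108, 97 (2018).
22. A. M. Frieze. On the independence number of random graphs. Discrete Math. 81, 171 (1990).
23. S. Bubeck, J. Ding, R. Eldan, M. Z. Rácz. Testing for high-dimensional geometry in random graphs. Random Struct. Algorithms 49, 503 (2016).
24. B. Collins. Probab. Theory Relat. Fields 133, 315 (2005).
25. A. Dembo, T. M. Cover, J. A. Thomas. Information theoretic inequalities. IEEE Trans. Inf. Theory 37, 1501 (1991).
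26. N. Yu, T.-C. Wei. Learning marginals suffices! arXiv:2303.08938.
27. C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. SIAM J. Comput. 26, 1510 (1997).

---

# Supplemental Information

## A Formal Statement and Conventions

Fix $\gamma_0<1$. The constants $c,C>0$ depend only on $\gamma_0$ and may change from line to line. We take $l$ sufficiently large and assume

$$\gamma\le\gamma_0,\qquad l^{-1/2}\le E\le1-\sqrt\gamma.$$

An algorithm *succeeds* if it outputs $\hat\theta$ with $F(\hat\theta)\le E$. Probabilities are over $X$ and the algorithm's coins.

**Theorem A.1** (Query complexity of WHRFs).

*(a) If $C\le\kappa\le cl$, every algorithm making at most $(l/\kappa)^{c\kappa}$ linear queries succeeds with probability at most $2^{1-l}$.*

*(b) If $\kappa\le cl$, some nonadaptive algorithm making at most $(l/\kappa)^{C\kappa}$ loss queries of tolerance $m^{-1/2}(l/\kappa)^{-C\kappa}$ succeeds with probability at least $1-e^{-l^{1/3}}$.*

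*(c) If $\kappa\ge Cl$, then $\min F>E$ with probability at least $1-2^{1-l}$.*

We write $F(w)=\langle w|J|w\rangle$ for any unit vector $w$, and $\mu$ for the law of $w_\theta$ with $\theta$ uniform on $[-\pi,\pi)^l$. Put

$$b=1-E,\qquad I=I(E)\ge b^2/2,\qquad \epsilon^2=\gamma E/b^2,$$

so that $\kappa=\epsilon^2e^{I/\gamma}$. Since $\ln E=-I-b$, the quantity $y=I/\gamma\ge1/2$ satisfies $\ln\kappa\ge(1-\gamma_0)y-\ln(2y)-1$. Hence $\kappa\ge c$. Moreover, for every $k\ge\max(\kappa,2)$ we have $y\le C\ln k$, and so

$$1\le\frac{b^2}{\gamma}\le C\ln k,\qquad \max\left(k^{-C},\frac{c}{\sqrt l\,\ln k}\right)\le\epsilon^2\le1.\tag{S1}$$

For Hermitian $B$, the variable $\operatorname{Tr}[(J-\mathrm{Id})B]$ is a weighted sum of independent centered exponentials. Bernstein's inequality therefore gives

$$\mathbb P\left(|\operatorname{Tr}[(J-\mathrm{Id})B]|>C\|B\|_F\left(\sqrt{x/m}+x/m\right)\right)\le2e^{-x}.\tag{S2}$$

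## B Proofs of the Lower Bounds

Let $\nu$ be a probability measure on unit vectors. Under $\mathbb P$, draw $w\sim\nu$ independently of $X$ and of the coins. The *planted* measure $\mathbb P_{\rm pl}$ has density

$$\mathcal L_w=E^{-m}\exp(-mbF(w)/E)$$

with respect to $\mathbb P$. Under it $w\sim\nu$, and given $w$ the columns of $X$ are Gaussian with covariance $\mathrm{Id}-b\,ww^\dagger$. Algorithms never see $w$. Note that $\mathcal L_w\ge e^{mI}$ whenever $F(w)\le E$.

### B.1 Reduction to Planted Search

**Lemma B.1** (Optimizers find planted states). *Let $\nu=\mu$. For any randomized function $\hat\theta$ of $X$,*

$$\mathbb P(F(\hat\theta)\le E)\le2^{-l}+(Cl/\kappa)^{l/2}\;\mathbb P_{\rm pl}\left(\langle w_{\hat\theta}|w\rangle^2>\tfrac12\right).$$

*Proof.* Let $\mathrm{Box}(\theta)$ consist of the $w_\phi$ with $|\phi_i-\theta_i|\le\epsilon/(2\sqrt l)$ for all $i$. These angles have probability $(\epsilon/(2\pi\sqrt l))^l$. On them, $\langle w_\theta|w_\phi\rangle^2\ge1-\epsilon^2/4>1/2$.

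Let $\eta\le\epsilon^2/(4l)$ be the average of $\sin^2(\phi_i-\theta_i)$ over these angles. In the product basis containing $w_\theta$, the average of $w_\phi w_\phi^\dagger$ is $\operatorname{diag}(1-\eta,\eta)^{\otimes l}$. Write this matrix as $(1-\eta)^lw_\theta w_\theta^\dagger+B_\theta$. Then $0\le B_\theta\le\eta\,\mathrm{Id}$ and $\operatorname{Tr}B_\theta\le l\eta\le\epsilon^2/4$, so $\|B_\theta\|_F\le\epsilon^2/(4\sqrt l)$.

The function $g(\theta)=\operatorname{Tr}[(J-\mathrm{Id})B_\theta]$ is a trigonometric polynomial of degree at most two in each angle, so $|\partial_ig|\le2\sup|g|$. Thus $\sup|g|$ is at most twice the maximum of $|g|$ on a grid of $(Cl)^l$ points. Apply (S2) on this grid with $x=Cl\ln l$. Outside an event of probability $2^{-l}$,

$$\sup|g|\le C\epsilon^2\sqrt\gamma\,\frac{\ln l}{\sqrt l}\le\frac{\epsilon^2b}{4}.$$

Suppose this holds and $F(\hat\theta)\le E$. The average of $F$ over $\mathrm{Box}(\hat\theta)$ is then at most

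$$E+b\operatorname{Tr}B_{\hat\theta}+g(\hat\theta)\le E+\epsilon^2b/2.$$

The average of $\ln\mathcal L_w$ is therefore at least $mI-l/4$. By Jensen's inequality,

$$Z:=\int\mathbf 1\left[\langle w_{\hat\theta}|w\rangle^2>\tfrac12\right]\mathcal L_w\,d\mu(w)\ge\left(\frac{\epsilon}{2\pi\sqrt l}\right)^le^{mI-l/4}=\left(\frac{c\kappa}{l}\right)^{l/2}.$$

Since $\mathbb EZ$ is the planted probability in the statement, Markov's inequality finishes the proof. ∎

### B.2 Product States Near a Subspace

**Lemma B.2** (Small subspaces see few product states). *Let $1\le k\le l/16$, and let $\Pi$ be a projector of rank at most $(l/k)^k$. Then*

$$\int\langle w|\Pi|w\rangle^{l/k}\,d\mu(w)\le(Ck/l)^{l/2}.$$

*Proof.* Put $t=l/k$ and $s=\frac12\log_2t\ge2$. Primes denote conjugate exponents and $\|\cdot\|_s$ is the Schatten norm. For a single angle $\theta$, let $p_\theta$ project onto $(\cos\theta,\sin\theta)^T$. Integrals over $\theta$ are normalized.

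*One qubit.* Let $S\ge0$ be a real $2\times2$ matrix with $\|S\|_s=1$ and eigenvalue ratio $x\in[0,1]$. Then

$$\int\operatorname{Tr}(Sp_\theta)^t\,d\theta=(1+x^s)^{-t/s}\int\left(1-(1-x)\sin^2\theta\right)^t d\theta.$$

If $x\le1/2$, the last integral is at most $\int e^{-t\sin^2\theta/2}d\theta\le C/\sqrt t$. If $x>1/2$, the prefactor is at most $\exp(-\sqrt t/\log_2t)\le C/\sqrt t$. So the left side is at most $K^t$, where $K:=(C/\sqrt t)^{1/t}$.

*King's inequality* [20]. For positive semidefinite $R_j,Y_j$ and $r\ge1$,

$$\Big\|\sum_jR_j\otimes Y_j\Big\|_r\le\Big\|\sum_jR_j\Big\|_r\max_j\|Y_j\|_r.\tag{S3}$$

For completeness, let $v$ be the block column with entries $R_j^{1/2}$, let $V=v\otimes\mathrm{Id}$, and let $Y=\bigoplus_j\mathrm{Id}\otimes Y_j$. The sum on the left is $V^\dagger YV$. The Lieb–Thirring inequality gives

$$\operatorname{Tr}(V^\dagger YV)^r\le\operatorname{Tr}[Y^r(VV^\dagger)^r]=\sum_j\operatorname{Tr}(Y_j^r)\operatorname{Tr}[((vv^\dagger)^r)_{jj}]\le\max_j\operatorname{Tr}(Y_j^r)\operatorname{Tr}(v^\dagger v)^r.$$

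This proves (S3), which extends to integrals by approximation.

*Many qubits.* We show by induction on the number of qubits that $\|\langle w|A|w\rangle\|_{L^t(\mu)}\le K^l\|A\|_s$ for all $A\ge0$, with $s,t$ held fixed. Put $A_\theta=\operatorname{Tr}_1[(p_\theta\otimes\mathrm{Id})A]\ge0$. It suffices to bound the $L^t$ norm of $\theta\mapsto\|A_\theta\|_s$ by $K\|A\|_s$.

By duality, there are $g\ge0$ with $\|g\|_{t'}=1$ and $Y_\theta\ge0$ with $\|Y_\theta\|_{s'}\le1$ for which this norm equals

$$\operatorname{Tr}\Big[A\int g(\theta)\,p_\theta\otimes Y_\theta\,d\theta\Big]\le\|A\|_s\Big\|\int g(\theta)p_\theta\,d\theta\Big\|_{s'}.$$

Here we used Hölder's inequality and (S3). The last norm equals $\int g(\theta)\operatorname{Tr}(Sp_\theta)d\theta$ for some real $S\ge0$ with $\|S\|_s=1$, and is therefore at most $K$.

Finally take $A=\Pi$. We have $\|\Pi\|_s^t\le t^{kt/s}=4^l$, so the integral in the lemma is at most $(4C/\sqrt t)^l$. ∎

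### B.3 Adaptive Queries

By Gram–Schmidt and padding, we may assume that an algorithm queries exactly $N$ orthonormal vectors $v_1,\dots,v_N$. Let $\Pi_j$ project onto the span of the first $j$, and put $q_j=\|\Pi_jw\|^2$. Define

$$\omega(\delta)=\sup_{\operatorname{rank}\Pi\le N}\nu\{w:\|\Pi w\|^2>\delta\}.$$

**Lemma B.3** (Adaptivity helps little). *For any $\nu$, any $E\in(0,1)$, and any $0<\delta_0\le1/2$,*

$$\mathbb P_{\rm pl}(q_N>\delta_0)\le e^{mb^2\delta_0^2/2}\prod_{r\ge1}\omega(2^{-r}\delta_0)^{2^{-r}}.$$

*Proof.* We work under $\mathbb P$. Let $\mathcal F_j$ be generated by $w$, the coins, and the first $j$ answers. By induction and unitary invariance, given $\mathcal F_j$ the restriction of $X^\dagger$ to the unqueried subspace is still standard Gaussian. Both $v_{j+1}$ and $q_{j+1}$ are $\mathcal F_j$-measurable. Hence $y_j=X^\dagger\Pi_jw$ has conditionally Gaussian increments of covariance $(q_{j+1}-q_j)\mathrm{Id}$.

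For $\beta>0$ with $\beta q_j<1$, put

$$M_j^\beta=(1-\beta q_j)^{-m}\exp\left(-\frac{\beta\|y_j\|^2}{1-\beta q_j}\right).$$

A complex Gaussian vector $z\in\mathbb C^m$ with mean $y$ and covariance $h\,\mathrm{Id}$ satisfies

$$\mathbb Ee^{-a\|z\|^2}=(1+ah)^{-m}e^{-a\|y\|^2/(1+ah)}.$$

It follows that $M^\beta$ is a martingale of mean one as long as $\beta q_j<1$, and that $\mathbb E[\mathcal L_w\mid\mathcal F_j]=M_j^b$.

Define

$$\delta_r=2^{-r}\delta_0,\qquad T_r=\max\{j\le N:q_j\le\delta_r\},\qquad \mathcal A_r=\{q_N>\delta_r\}=\{T_r<N\}.$$

Since $q$ is predictable, $T_r$ is a stopping time and $\mathcal A_r\in\mathcal F_{T_r}$. Also $T_{r+1}\le T_r$ and $\mathcal A_r\subseteq\mathcal A_{r+1}$. As $\Pi_N$ is independent of $w$, we have $\mathbb P(\mathcal A_r)\le\omega(\delta_r)$.

Set $\beta_0=b$ and $\beta_{r+1}=2\beta_r/(1+\beta_r\delta_{r+1})$. Then $\beta_r\delta_r\le b\delta_0\le1/2$, so $M^{\beta_r}$ stopped at $T_r$ is a bounded martingale. The numbers

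$$a_r=\mathbb E\left[M_{T_r}^{\beta_r}\mathbf 1_{\mathcal A_r}\right]$$

therefore satisfy $a_r\le1$ and $a_0=\mathbb P_{\rm pl}(\mathcal A_0)$.

Abbreviate $\beta=\beta_r$, $\beta'=\beta_{r+1}$, and $\delta=\delta_{r+1}$. For $q\le\delta$,

$$\frac{2\beta}{1-\beta q}\ge\frac{\beta'}{1-\beta'q},\qquad 1-\beta'q\le1-2\beta q(1-\beta\delta)\le(1-\beta q)^2+\beta^2\delta^2.$$

Since $\beta\delta\le b\delta_0/2\le1/4$, these inequalities give $(M_{T_{r+1}}^\beta)^2\le e^{mb^2\delta_0^2/2}M_{T_{r+1}}^{\beta'}$. Optional stopping and Cauchy–Schwarz now yield

$$a_r\le\mathbb E\left[M_{T_r}^\beta\mathbf 1_{\mathcal A_{r+1}}\right]=\mathbb E\left[M_{T_{r+1}}^\beta\mathbf 1_{\mathcal A_{r+1}}\right]\le e^{mb^2\delta_0^2/4}\sqrt{\omega(\delta_{r+1})\,a_{r+1}}.$$

Iterating, and using $a_r\le1$, proves the lemma. ∎

*Proof of Theorem A.1(a) and (c).* For (c), apply Lemma B.1 to a global minimizer and bound the planted probability by one.

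For (a), let $k=c_1\kappa$ for a small constant $c_1$. Make the algorithm query its own output. For suitable constants in the theorem, $1\le k\le l/16$ and the total number of queries is at most $(l/k)^k$. Lemma B.2 and Markov's inequality give

$$\omega(\delta)\le(Ck/l)^{l/2}\delta^{-l/k}.$$

Take $\delta_0=\sqrt\gamma/(2b)\le1/2$. By (S1), $b^2/\gamma\le C\ln\kappa$, so $\ln(4/\delta_0)\le k$ once $\kappa$ is large. The event $\langle w_{\hat\theta}|w\rangle^2>1/2$ implies $q_N>\delta_0$. By Lemma B.3, its planted probability is at most

$$e^{l/16}(Ck/l)^{l/2}(4/\delta_0)^{l/k}\le(Ck/l)^{l/2}.$$

Lemma B.1 then bounds the success probability by $2^{-l}+(Cc_1)^{l/2}$, where $C$ does not depend on $c_1$. Choose $c_1\le1/(4C)$. ∎

## C Proof of the Upper Bound

Let $k=C_1\kappa$ for a large constant $C_1$. Until the final count of queries, no other constant depends on $C_1$. Since $\kappa\ge c$, we may take $k$ as large as needed. Since $\kappa\le cl$, we may assume $k\le l/16$. Consider the grid

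$$\mathcal G=\left\{\theta\in(\epsilon/\sqrt l)\,\mathbb Z^l:\ |\theta_i|\le\sqrt{k/l}\text{ for all }i\right\},$$

which has between $(\sqrt k/\epsilon)^l$ and $(3\sqrt k/\epsilon)^l$ points. Put $\Delta=\epsilon^2b/2$.

**Lemma C.1** (The patch contains a deep point). *With probability at least $1-e^{-l\epsilon^2/512}$, we have $\min_{\mathcal G}F\le E-\Delta/2$.*

*Proof.* Let $E'=E-\Delta$, $b'=1-E'$, and $I'=I(E')$. Then $E'\ge E/2$ and $b\le b'\le3b/2$, so $I'\le I+\Delta b'/E'\le I+3\gamma/2$. By (S1), $b'^2/\gamma\le M\ln k$ for a constant $M\ge1$. Let $Y$ count the points of $\mathcal G$ with $F\le E'$.

*First moment.* The variable $F(\theta)$ is gamma distributed, with density at least $c\sqrt m\,x^{-1}e^{-mI(x)}$. On the interval $[E'-E'/(2mb'),E']$ we have $mI(x)\le mI'+2$, because $mb'^2\ge1$. Hence

$$\mathbb P(F(\theta)\le E')\ge\frac{c\,e^{-mI'}}{\sqrt m\,b'}\ge\frac cl\,e^{-mI'}.$$

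*Pairs.* For $\theta,\phi\in\mathcal G$, put $d=\|\theta-\phi\|^2$ and $\rho=\langle w_\theta|w_\phi\rangle$. Then $\rho^2\le e^{-d}$. For any $\beta\ge0$, Chernoff's bound on $F(\theta)+F(\phi)$ gives

$$\mathbb P(F(\theta)\le E',F(\phi)\le E')\le e^{2\beta mE'}\left((1+\beta)^2-\beta^2\rho^2\right)^{-m}.$$

Let $R$ be this probability multiplied by $e^{2mI'}$. Take $\beta=b'/(2E')$ and use $(1+\gamma x)^{1/\gamma}\ge1+x$. This gives

$$R\le e^{mI'}\left(1+\frac{\gamma(1-\rho^2)}{4\epsilon^2}\right)^{-m}\le\left(\frac{C\kappa}{\epsilon^2+1-\rho^2}\right)^{l/2}.\tag{S4}$$

Taking $\beta=b'/E'$ instead gives, for $d\ge1$,

$$R\le(1-b'^2\rho^2)^{-m}\le\exp(Ml\,e^{-d}\ln k).\tag{S5}$$

*Second moment.* Choose $\theta,\phi$ independently and uniformly from $\mathcal G$. The grid cubes centered within distance $\sqrt x$ of $\theta$ fit in a ball of radius $\sqrt x+\epsilon/2$. Comparing volumes,

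$$\Pr(d\le x)\le\left(C(x+\epsilon^2)/k\right)^{l/2}.\tag{S6}$$

Put $d_0=\ln(4M)$. We split the average of $R$ into three ranges.

- If $d\le d_0$, then $1-\rho^2\ge d/(1+d_0)$. By (S1), $\epsilon^2+d$ lies in one of $O(\ln k)$ dyadic intervals. By (S4) and (S6), each contributes at most $(C\kappa/k)^{l/2}\le1$.
- If $d_0<d\le c\sqrt k$, then $R\le k^{l/4}$ by (S5). For small $c$, this range has probability at most $k^{-l/4}$ by (S6).
- If $d>c\sqrt k$, then $R\le\exp(Ml\,e^{-c\sqrt k}\ln k)$ by (S5).

Consequently,

$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge l^{-C}\exp\left(-Ml\,e^{-c\sqrt k}\ln k\right)>e^{-l\epsilon^2/512}.$$

The last step uses both lower bounds on $\epsilon^2$ in (S1), with $k$ and $l$ large.

*Concentration.* The function $h(X)=\min_{\mathcal G}\sqrt F$ is $m^{-1/2}$-Lipschitz. By Gaussian concentration, each of its tails at distance $z$ from the mean has probability at most $e^{-mz^2}$. Take $z=\epsilon\sqrt\gamma/16$, so that $mz^2=l\epsilon^2/512$. The bound on $\mathbb P(Y>0)$ forces $\mathbb Eh\le\sqrt{E'}+z$. So, with the stated probability,

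$$h\le\sqrt{E'}+2z=\sqrt{E'}+\frac{\Delta}{4\sqrt E}\le\sqrt{E'+\Delta/2}.$$

Squaring proves the lemma. ∎

*Proof of Theorem A.1(b).* On one qubit,

$$p_\theta=\cos^2\theta\;p_0+\sin\theta\cos\theta\,(p_{\pi/4}-p_{-\pi/4})+\sin^2\theta\;p_{\pi/2}.$$

The three terms are orthogonal in the Frobenius inner product, and their squared norms sum to one. The last two together contribute $1-\cos^4\theta\le2\theta^2$.

Expand $w_\theta w_\theta^\dagger=\bigotimes_ip_{\theta_i}$ accordingly. Let $Q_\theta$ keep the terms in which at most $K=\lceil8k\rceil$ qubits take the second or third summand. For $\theta\in\mathcal G$,

$$\|w_\theta w_\theta^\dagger-Q_\theta\|_F^2\le\binom lK\left(\frac{2k}l\right)^K\le e^{-2k}.$$

Define $\tilde F(\theta)=1+\operatorname{Tr}[(J-\mathrm{Id})Q_\theta]$. By (S1), $\ln|\mathcal G|\le Cl\ln k$ and $\Delta\ge k^{-C}\sqrt\gamma$. Thus (S2) and a union bound give, with probability at least $1-2^{-l}$,

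$$\max_{\mathcal G}|F-\tilde F|\le Ce^{-k}\sqrt\gamma\ln k\le\Delta/8.$$

The algorithm queries every $\phi\in\{0,\pm\pi/4,\pi/2\}^l$ with at most $K$ nonzero entries. There are $N\le(3el/K)^K$ such points. The quantity $\tilde F(\theta)-1$ is a linear combination of the values $F(\phi)-1$, with known coefficients of modulus at most one. Queries of tolerance $\tau=\Delta/(8N)$ therefore determine $F$ on $\mathcal G$ to within $\Delta/4$.

The algorithm outputs the minimizer of its estimate. By Lemma C.1, this point has energy at most $E$. By (S1), the total failure probability is at most $e^{-l^{1/3}}$. Finally, $N\le(l/\kappa)^{C\kappa}$ and $\tau\ge m^{-1/2}(l/\kappa)^{-C\kappa}$. ∎

## D Scrambled Circuits

Let $G$ be a Gaussian unitary ensemble (GUE) matrix of size $D=2^l$, with density proportional to $e^{-\operatorname{Tr}G^2/2}$. Fix $l$ and $u\ge\sqrt l$, put $E=1-u/\sqrt m$, and let $m\to\infty$. Then $\kappa$ tends to

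$$\kappa_\infty=\frac{l}{2u^2}\,e^{u^2/l}.$$

For $m\ge D$, the density of $J$ is proportional to $\det(J)^{m-D}e^{-m\operatorname{Tr}J}$. Expanding it shows that the density of $\sqrt m(J-\mathrm{Id})$ converges locally uniformly to that of $G$. By Scheffé's lemma the convergence holds in total variation. Under $\mathbb P_{\rm pl}$, given $w$, the limit is likewise $G-u\,ww^\dagger$.

Our constants do not depend on $m$. Hence Lemma B.1, and Theorem A.1 for algorithms that use only matrix elements of $J$ between queried vectors, hold for the field $\langle w_\theta|G|w_\theta\rangle$ with target $-u$ and parameter $\kappa_\infty$.

**Corollary D.1** (Scrambled circuits). *Let $u\ge\sqrt l$ and $C\le\kappa_\infty\le cl$. The number of exact evaluations of (1) needed to reach $F_{\rm can}\le1-\sigma u$ with probability $1/2$ is $(l/\kappa_\infty)^{\Theta(\kappa_\infty)}$. The same holds if every evaluation also returns the gradient and Hessian.*

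We have $F_{\rm can}=1+\sigma\langle w_\theta|H|w_\theta\rangle$, where

$$H=\sqrt D\sum_ic_iU_i^\dagger P_iU_i,\qquad c_i=\alpha_i/\|\alpha\|_2.$$

Give an algorithm the following access to a matrix $H$. It chooses orthonormal vectors $v_1,\dots,v_N$ adaptively, and learns all entries $\langle v_i|H|v_j\rangle$ among the vectors chosen so far. The next lemma is analogous to the comparison of Wishart and Gaussian matrices in [23].

**Lemma D.2** (Adaptive indistinguishability). *If $N^3\le cD$, the answers for $H$ and for $G$ are within total variation distance $C\sqrt{N^3/D}$.*

*Proof.* Fix the coins. We claim that for any unitarily invariant $H$, the answers have the law of its top left $N\times N$ corner. Suppose that $W$ is a unitary determined by the first $j$ rounds, that its first columns are $v_1,\dots,v_j$, and that $W^\dagger HW$ has the law of $H$. Then $v_{j+1}=WRe_{j+1}$ for a unitary $R$ that fixes $e_1,\dots,e_j$ and depends only on the $j\times j$ corner of $W^\dagger HW$. Conditioned on that corner, the law of $W^\dagger HW$ is invariant under $R$. Replacing $W$ by $WR$ proves the claim by induction.

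It remains to compare corners. The $N\times N$ corner $B$ of a Haar random projector of rank $D/2$ has density proportional to $[\det B\,\det(\mathrm{Id}-B)]^{D/2-N}$ on $0<B<\mathrm{Id}$ [24]. So the corner $Y$ of $\sqrt D\,U_i^\dagger P_iU_i$ has density proportional to $e^{-\varphi}$ relative to the $N\times N$ GUE matrix $G_N$, where

$$\varphi(Y)=-(D/2-N)\ln\det(\mathrm{Id}-Y^2/D)-\operatorname{Tr}Y^2/2,$$

and $\varphi=\infty$ off the support. We always have $\varphi\ge-N\operatorname{Tr}Y^2/D$. When $\|Y\|^2\le D/2$, we also have $\varphi\le\operatorname{Tr}Y^4/(2D)$.

The standard moments are $\mathbb E\operatorname{Tr}Y^2\le2N^2$ and $\mathbb E\operatorname{Tr}G_N^4=2N^3+N$. The latter also gives $\mathbb P(\|G_N\|^2>D/2)\le12N^3/D^2$. Therefore

$$\mathrm{KL}(Y\,\|\,G_N)=-\mathbb E\varphi(Y)-\ln\mathbb Ee^{-\varphi(G_N)}\le CN^3/D.$$

The Shannon–Stam inequality [25] states that differential entropy satisfies $h(\sum_ic_iY_i)\ge\sum_ic_i^2h(Y_i)$ for independent $Y_i$ and $\sum_ic_i^2=1$. Our $Y_i$ are centered and identically distributed, so $\sum_ic_iY_i$ has the same second moment as $Y$. It therefore obeys the same relative entropy bound. Pinsker's inequality finishes the proof. ∎

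*Proof of Corollary D.1.* A value, gradient, and Hessian can be read from the entries of $H$ on $O(l^2)$ vectors. Adding the output state to the queried span makes success a function of the answers. For small $c$, the algorithms in parts (a) and (b) of Theorem A.1 use at most $2^{l/4}$ vectors. By Lemma D.2, their success probabilities for $H$ and for $G$ differ by $O(2^{-l/8})$. Since $\kappa_\infty\ge C$, the factor $O(l^2)$ is absorbed in the exponent. ∎

## E Shallow Ansatzes

In this section constants may depend on the depth $L$. Fix an architecture on $n$ qubits consisting of $L$ layers of disjoint one- and two-qubit gates, in which every qubit is acted on. Let $\mathcal S$ be the set of states it prepares from $|0^n\rangle$ when the gates are arbitrary. Let $J$ be Wishart on $n$ qubits.

**Theorem E.1** (Shallow ansatzes). *Let $m\ge n\ln n$ and $e^{\ln^2n}\le N\le2^n$. Every algorithm that makes $N$ linear queries and outputs $\hat\psi\in\mathcal S$ satisfies, with probability $1-o(1)$,*

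$$1-F(\hat\psi)\le C\sqrt{n\ln\ln N/m}.$$

*Some algorithm making $N$ exact loss queries achieves gain $\frac14\sqrt{n\ln\ln N/m}$ with probability $1-o(1)$.*

We use the metric $\operatorname{dist}(\psi,\phi)=(1-|\langle\psi|\phi\rangle|^2)^{1/2}$. The proof needs a Lipschitz form of the fact that shallow circuit states are determined by their marginals [26].

**Lemma E.2** (Packing shallow states). *Let $0<\eta\le1$, and let $\mathcal N\subseteq\mathcal S$ be $\eta$-separated. Then $|\mathcal N|\le(Cn/\eta^2)^{Cn}$. For $\psi\in\mathcal S$ and $R\ge1$, at most $(CR/\eta^2)^{Cn}$ states $\phi\in\mathcal N$ have $|\langle\psi|\phi\rangle|^2\ge e^{-R}$.*

*Proof.* Apply the inverse of a circuit preparing $\psi$ to every state. Then $\psi=|0^n\rangle$, and all states come from one architecture of depth $2L$. In this architecture, let $S_i$ be the forward light cone of input $i$, let $A_i$ be the reverse light cone of $S_i$, and let $B_i$ be the forward light cone of $A_i$. These sets have bounded size, and each qubit lies in boundedly many of them.

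Let $r(\chi)$ be the list of reduced states of $\chi$ on the sets $B_i$. With the Frobenius norm, it is a point in a Euclidean space of dimension at most $Cn$. We first show that

$$\operatorname{dist}(\chi,\chi')\le C\|r(\chi)-r(\chi')\|.\tag{S7}$$

Write $\chi=W|0^n\rangle$ and $\chi'=W'|0^n\rangle$. Let $\rho,\rho'$ be their reduced states on $B_i$, and put $d_i=\|\rho-\rho'\|_F$. The projectors

$$P=W|1\rangle\langle1|_iW^\dagger,\qquad Q=W'|0\rangle\langle0|_{A_i}W'^\dagger$$

are supported on $B_i$, and satisfy $P\rho=0$ and $Q\rho'=\rho'$. Since $W'^\dagger PW'$ is supported on $A_i$, we also have $QPQ=p_iQ$, where $p_i=\langle\chi'|P|\chi'\rangle$. Hence $\|(\mathrm{Id}-Q)\rho\|_F\le d_i$, and

$$p_i\|Q\rho\|_F^2=\|PQ\rho\|_F^2=\|P(\mathrm{Id}-Q)\rho\|_F^2\le d_i^2.$$

It follows that $2^{-|B_i|}p_i\le p_i\|\rho\|_F^2\le2d_i^2$. A union bound gives $\operatorname{dist}(\chi,\chi')^2\le\sum_ip_i$, which proves (S7).

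Now suppose $|\langle0^n|\chi\rangle|^2\ge e^{-R}$. Let $x_j$ be the probability that qubit $j$ of $\chi$ is measured as $1$. Partition the qubits into $C$ classes, each with pairwise disjoint reverse light cones. Outcomes within a class are independent, so $e^{-R}\le\prod_j(1-x_j)$ over each class. Thus $\sum_jx_j\le CR$, and

$$\|r(\chi)-r(0^n)\|^2\le2\sum_i\sum_{j\in B_i}x_j\le CR.$$

By (S7), the states being counted map to $c\eta$-separated points in a ball of radius $C\sqrt R$. Comparing volumes gives the second claim. The first follows in the same way, because $\|r(\chi)\|\le\sqrt n$ for every $\chi$. ∎

*Proof of Theorem E.1.* Let $\eta=1/\ln n$, and let $\mathcal N_j$ be a maximal $2^{-j}\eta$-separated subset of $\mathcal S$.

*Rounding.* For $\psi\in\mathcal S$, let $\psi_j$ be a nearest point of $\mathcal N_j$. Apply (S2), with $x_j=Cn(j+\ln n)$, to the difference of the projectors of every pair in $\mathcal N_j\times\mathcal N_{j+1}$. By Lemma E.2 and a union bound, with probability $1-o(1)$ all $\psi\in\mathcal S$ satisfy

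$$|F(\psi)-F(\psi_0)|\le C\eta\sum_{j\ge0}2^{-j}\left(\sqrt{x_j/m}+x_j/m\right)\le C\sqrt{n/m}.$$

We may therefore assume that $\hat\psi\in\mathcal N_0$. At the cost of one more query, we may also assume that it lies in the queried span.

*Counting.* Let $\Pi$ have rank at most $N$. Among the $w\in\mathcal N_0$ with $\|\Pi w\|^2>\delta$, choose a maximal family whose pairwise overlaps have modulus below $\delta/(2N)$. It has at most $2N/\delta$ members. Otherwise, $\lceil2N/\delta\rceil$ of them would have a Gram matrix of norm at most $2$, giving $2N<\sum\|\Pi w\|^2\le2N$.

Apply Lemma E.2 around each member, with $R=2\ln(2N/\delta)$. For $\nu$ uniform on $\mathcal N_0$, this gives

$$|\mathcal N_0|\,\omega(\delta)\le\frac{2N}\delta\left(\frac{C\ln(2N/\delta)}{\eta^2}\right)^{Cn}.$$

*Lower bound.* Use $\mathcal L_w\ge e^{mI}$ on $\{F(w)\le E\}$, and then Lemma B.3 with $\delta_0=1/2$. For every $E\in(0,1)$,

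$$\mathbb P(F(\hat\psi)\le E)\le e^{-mI}\,|\mathcal N_0|\,\mathbb P_{\rm pl}(q_N>\tfrac12)\le\exp\left(-\tfrac38mb^2+Cn\ln\ln N\right).$$

Take $b$ to be a large multiple of $\sqrt{n\ln\ln N/m}$. If this is at least one, the claim already follows from $F\ge0$.

*Upper bound.* The set $\mathcal S$ contains every $w_\theta$ with $l=n$. For $b=\frac14\sqrt{n\ln\ln N/m}$ and large $n$, we have $\sqrt\gamma\le b\le1/4$. Hence $\kappa\le e^{b^2/\gamma}=(\ln N)^{1/8}$. Theorem A.1(b) then uses at most $\exp(C(\ln N)^{1/8}\ln n)\le N$ queries. ∎

## F Coherent Queries

Let $G$, $u$, and $\kappa_\infty$ be as in Section D. A *phase query of strength $\Lambda$* is the unitary

$$|\theta,\lambda,z\rangle\mapsto e^{i\lambda\langle w_\theta|G|w_\theta\rangle}|\theta,\lambda,z\rangle,\qquad|\lambda|\le\Lambda,$$

where the registers range over arbitrary finite sets. The algorithm obtains $\hat\theta$ by a final measurement.

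**Theorem F.1** (Coherent queries). *If $\ln(3+Nu\Lambda)\le c\kappa_\infty$, then a quantum algorithm making $N$ such queries outputs $\hat\theta$ with $\langle w_{\hat\theta}|G|w_{\hat\theta}\rangle\le-u$ with probability at most $2^{1-l}$.*

*Proof.* We carry the hybrid argument of [27] to high order. Put $x=3+Nu\Lambda$. By the Gaussian form of Lemma B.1, it suffices to prove

$$\mathbb P_{\rm pl}\left(\langle w_{\hat\theta}|w\rangle^2>\tfrac12\right)\le(C\ln x/l)^{l/2}.\tag{S8}$$

This is trivial if $\ln x>l$. Otherwise set $t=\lfloor l/\ln x\rfloor$, so that $1\le t\le l$.

Fix $G$, and regard each query as evolution for unit time under a diagonal generator. Replacing $G$ by $G-u\,ww^\dagger$ adds $u\Lambda(\langle w|^{\otimes2}\otimes\mathrm{Id})K$ to this generator, where

$$K|\theta,\lambda,z\rangle=-(\lambda/\Lambda)\,|w_\theta\rangle^{\otimes2}|\theta,\lambda,z\rangle.$$

The map $K$ is a contraction and does not depend on $w$. Iterating Duhamel's formula $t$ times expresses the final state as

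$$\Psi_w=\sum_{j=0}^t(iu\Lambda)^j\int_{0<s_1<\dots<s_j<N}W_j\,(\langle w|^{\otimes2j}\otimes\mathrm{Id})\,\xi_{s_1,\dots,s_j}\,ds.$$

Each vector $\xi$ is obtained by inserting $j$ copies of $K$ into the unperturbed evolution, each with fresh registers. It has norm at most one and does not depend on $w$. For $j<t$ we have $W_j=\mathrm{Id}$. The unitary $W_t$ is the perturbed evolution after time $s_t$.

Let $\Pi_w$ project onto the outputs with $\langle w_{\hat\theta}|w\rangle^2>1/2$. We apply $\Pi_w$ to each integrand and bound its squared $L^2(\mu)$ norm.

- For $j<t$, it is at most $\int\|(\mathrm{Id}\otimes\Pi_w)\xi\|^2d\mu\le\|\int\Pi_w\,d\mu\|$. This is at most $(C/l)^{l/2}$, by Lemma B.2 with $k=1$ and Markov's inequality.
- For $j=t$, it is at most $\|\int(ww^\dagger)^{\otimes2t}d\mu\|$. On one qubit, $w_\theta=(e^{i\theta}y_++e^{-i\theta}y_-)/\sqrt2$ for orthonormal vectors $y_\pm$. The nonzero eigenvalues of $\int p_\theta^{\otimes2t}d\theta$ are therefore $\binom{2t}a4^{-t}\le t^{-1/2}$, for $0\le a\le2t$. So the bound is $t^{-l/2}$.

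By Minkowski's inequality,

$$\left(\int\|\Pi_w\Psi_w\|^2d\mu\right)^{1/2}\le\left(\frac Ct\right)^{l/4}\sum_{j=0}^t\frac{(Nu\Lambda)^j}{j!}\le e\,x^t\left(\frac Ct\right)^{l/4}.$$

We have $x^t\le e^l$ and $t\ge l/(2\ln x)$. Squaring and averaging over $G$ gives (S8). ∎
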